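\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Dynamic-Multiplier Approach to Sharp Rates of Douglas-Rachford Splitting with Variable Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two general convex functions, the standard guarantee for Douglas-Rachford splitting bounds the squared residual by the squared initial distance to a fixed point divided by $T=\sum_k\lambda_k(2-\lambda_k)$, where $\lambda_k\in[0,2]$ are the relaxation parameters. We determine the optimal constant in this guarantee. For every schedule and every horizon, $T$ can be replaced by $2T$, and no larger factor is possible. We also find the exact worst case of every schedule with $T\ge40$. It is attained by two lines in the plane and is less than $1/(\e T)$. The schedule may mix under- and over-relaxation arbitrarily and may be chosen adaptively. The proofs use a Lyapunov function that compares each iterate with a filtered average of the earlier ones. The results hold for the Krasnosel'ski\u{\i}-Mann iteration in any Hilbert space.
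\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{e study} the composite problem
\begin{align}\label{eq:prob}
\mathrm{minimize}_{x\in\R^d}\ f(x)+g(x),
\end{align}
with $f$ and $g$ closed, proper and convex. Given a step size $\alpha>0$ and relaxation parameters $\lambda_k\in[0,2]$, Douglas-Rachford splitting (DRS) computes
\begin{align}\label{eq:drs}
y_k=\prox_{\alpha f}(x_k),\qquad z_k=\prox_{\alpha g}(2y_k-x_k),\qquad x_{k+1}=x_k+\lambda_k(z_k-y_k).
\end{align}
The residual $r_k=y_k-z_k$ is $\alpha$ times an element of $\partial f(y_k)+\partial g(z_k)$, so it measures optimality. Our aim is to find how large $r_N$ can be for a given schedule $\lambda_0,\dots,\lambda_{N-1}$. Throughout, $x_\star$ is a fixed point of \eqref{eq:drs}, and
\[
\tau_k=\lambda_k(2-\lambda_k),\qquad T=\sum_{k=0}^{N-1}\tau_k .
\]

The method goes back to \cite{dr,lm}, and applying it to a dual problem gives ADMM \cite{eb}. Seidman, Fazlyab, Preciado and Pappas \cite{sfpp} analyzed it as a feedback system using matrix inequalities. For general convex $f$ and $g$, their Theorems 1 and 4 give
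\begin{align}\label{eq:old}
\min_{0\le k\le N}\|r_k\|^2\le\frac{\|x_0-x_\star\|^2}{T+\tau_N},
\end{align}
where $\tau_N\le 1$. The same bound holds for the last residual; see \cite{hy,csv,dy}.

Sharper results have come from performance estimation \cite{dt}. For a constant parameter $\lambda\in[1,1+\sqrt{N/(N+1)}]$, Lieder \cite[Thm.~4.9]{lieder} replaced the factor in \eqref{eq:old} by $N^N/(\lambda(2-\lambda)(N+1)^{N+1})$. Gu and Yang \cite{gy} showed that this value is exact for the unrelaxed proximal point method, and Abbaszadehpeivasti and Zamani \cite{az} attained it with DRS on two lines. For variable relaxation, the optimal constant is known in general normed spaces, where the bound is stated in terms of a diameter \cite{csv,bc}. In Hilbert space we know of no published improvement of the constant in \eqref{eq:old} that covers all schedules. Recent work on DRS treats different questions, such as unequal step sizes \cite{santamaria} and objective values for smooth $f$ \cite{lh}.

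\emph{Our Contribution:} We prove two sharp forms of \eqref{eq:old}. Theorem~\ref{thm:half} shows that every schedule satisfies
\[
\|r_N\|^2\le\frac{\|x_0-x_\star\|^2}{2T},
\]
and it improves the denominator to $(1+T/2)^2$ when $T\le2$. Theorem~\ref{thm:exact} shows that every schedule with $T\ge40$ satisfies
\[
\|r_N\|^2\le\max_{0\le s\le1}\ s\prod_{k=0}^{N-1}(1-\tau_ks)\ \|x_0-x_\star\|^2 .
\]
Theorem~\ref{thm:lower} shows that the constant $2$ in the first bound is optimal, and that the second bound is attained for each schedule. It also shows that the second bound can fail when $T$ is small.

The certificates in \cite{gy,az} compare an iterate only with its successor and with $x_\star$. Ours compares all pairs of iterates, with weights generated by a time-varying first-order filter. It is thus a multiplier of Zames-Falb type \cite{zf,lrp}. The identity \eqref{eq:sos} behind it is a variable-step, time-reversed relative of the sum-of-squares identity in \cite{az}, and the idea of reversing time in such proofs comes from \cite{kopr,yksr}.

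\section{Preliminaries}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm. The proximal operator is $\prox_{\alpha f}(x)=\mathrm{argmin}_y\{f(y)+\|x-y\|^2/(2\alpha)\}$. For closed proper convex $f$, the reflection $2\prox_{\alpha f}-I$ is nonexpansive \cite{lm}. Hence so is
\[
\mathcal N=(2\prox_{\alpha g}-I)\circ(2\prox_{\alpha f}-I).
\]
We assume that $\mathcal N$ has a fixed point $x_\star$. This holds exactly when $0\in\partial f(y)+\partial g(y)$ for some $y$. Our upper bounds use no other property of $f$, $g$ or $\R^d$.

In the proofs of the upper bounds we assume $0<\lambda_k<2$. The endpoints follow by replacing $\lambda_k$ with $(1-\delta)\lambda_k+\delta$ and letting $\delta\downarrow0$, because $r_N$ is continuous in the schedule and this replacement does not decrease $T$.

\section{Analysis of Douglas-Rachford Splitting via Dynamic Multipliers}

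\subsection{The Iteration as a Feedback System}

The updates \eqref{eq:drs} form an integrator in feedback with a static nonlinearity,
\[
x_{k+1}=x_k-\lambda_kr_k,\qquad r_k=\tfrac12(x_k-\mathcal Nx_k).
\]
Translate so that $x_\star=0$, and put $p_k=x_k-r_k$ and $p_\star=r_\star=0$. Nonexpansiveness of $\mathcal N$ gives the incremental quadratic constraints
\begin{align}\label{eq:qc}
\ip{p_j-p_k}{r_j-r_k}\ge0,\qquad j,k\in\{\star,0,\dots,N\}.
\end{align}
For consecutive indices this says that
\begin{align}\label{eq:ball}
\big\|r_{k+1}-(1-\tfrac{\lambda_k}2)r_k\big\|\le\tfrac{\lambda_k}2\|r_k\| .
\end{align}
In particular, $\|r_k\|$ is nonincreasing.

\subsection{Dissipation Relative to a Fixed Point}

Define
\[
X_k=\|x_k\|^2,\qquad R_k=\|r_k\|^2,\qquad m_k=\ip{p_k}{r_k},\qquad C_k=\ip{x_k}{r_k}=R_k+m_k .
\]
By \eqref{eq:qc} we have $m_k\ge0$, so $R_k\le C_k\le X_k$. Expanding the update gives
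\begin{align}\label{eq:fejer}
X_k-X_{k+1}=\tau_kR_k+2\lambda_km_k\ge\tau_kC_k .
\end{align}
The bound \eqref{eq:old} is obtained by discarding $m_k$ and summing. To improve it, we show that the residual must decay whenever $m_k$ is small.

\subsection{Convergence Certificates via a Filtered State}

Fix a parameter $s\in(0,1/4]$ and indices $0\le i<K\le N$. Put
\[
q_k=1-\tau_ks,\quad w_k=\frac{\tau_ks}{q_k},\quad \Pi_k=\prod_{j<k}q_j,\quad n_k=\sum_{j=k}^{K-1}w_j,\quad \epsilon_k=1-n_k ,
\]
and assume $n_i\le1$. Since $q_k(1+w_k)=1$, we have
\begin{align}\label{eq:eps}
q_k\epsilon_{k+1}=1-q_kn_k\ge\epsilon_k .
\end{align}
Starting from $H_K=0$, $\ell_K=2$ and $\vartheta_K=1$, define for $k=K-1,\dots,i$
\begin{align}\label{eq:back}
\tilde H_k=H_{k+1}+\lambda_ks\epsilon_{k+1},\quad b_k=q_kn_k+\lambda_k\tilde H_k,\quad
\ell_k=\frac{b_k}{\tilde H_k},\quad H_k=\frac{n_k}{\ell_k},\quad \vartheta_k=1-\frac{n_k}{b_k}.
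\end{align}
Note that $\vartheta_k<1$ and $H_k=(1-\vartheta_k)\tilde H_k$ for $k<K$. Within a single step $k$, we drop the subscript $k$ and use a prime for the subscript $k+1$. The next lemma tells us when the weights $\vartheta_k$ are nonnegative.

\begin{lemma}\label{lem:weights}
For $i\le k<K$ the following hold.
\begin{enumerate}
\item[(a)] $2\le\ell_k\le\ell_{k+1}+\lambda_k$.
\item[(b)] If $L\ge2$ and $s\epsilon_kL(L-2)\ge n_k$, then $\ell_j\le L$ for $k\le j\le K$. In particular, $\epsilon_k\ge4s$ implies $\ell_j\le1/\sqrt{s\epsilon_k}\le1/(2s)$ for these $j$.
\item[(c)] If $\ell_{k+1}\le1/(2s)$, then $\vartheta_k\ge0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:eps}, $b=n'+\lambda H'+2\lambda s\epsilon'$. Since $H'=n'/\ell'$,
\[
\ell=\frac{n'(\ell'+\lambda)+2\lambda s\epsilon'\ell'}{n'+\lambda s\epsilon'\ell'} .
\]
This is a convex combination of $\ell'+\lambda$ and $2$, so (a) follows by backward induction.

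The same formula shows that $\ell-L$ has the sign of $n'(\ell'+\lambda-L)-\lambda s\epsilon'\ell'(L-2)$. This expression is affine in $\ell'$. It is nonpositive at $\ell'=0$. It is also nonpositive at $\ell'=L$, because the hypothesis of (b) passes from $k$ to all later indices. Backward induction gives the first claim of (b). For the second, take $L=1/\sqrt{s\epsilon_k}$, for which $s\epsilon_kL(L-2)=1-2\sqrt{s\epsilon_k}\ge n_k$.

In (c) we have $H'\ge2sn'$, so $b-n=\lambda(H'+2s\epsilon')-w\ge2\lambda s-w$. This is nonnegative because $q\ge1-\lambda/2$.
\end{IEEEproof}

When all $\vartheta_k$ are nonnegative, the numbers $\pi_k=\vartheta_k\prod_{j=i}^{k-1}(1-\vartheta_j)$, $i\le k\le K$, form a probability distribution. We can now state the certificate.

\begin{lemma}\label{lem:key}
Suppose that $\ell_k\le1/(2s)$ for $i<k\le K$. Then for every $\kappa\in[0,1]$,
\begin{align}\label{eq:key}
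\frac{\Pi_i}{s\Pi_K}R_K\le\frac{(1-\kappa)^2}{n_i}X_i+\frac{\kappa^2}{s\epsilon_i}R_i+\frac{2(1-\kappa)\ell_i}{n_i}\Big(\kappa m_i-\sum_{k=i}^K\pi_km_k\Big).
\end{align}
If $\epsilon_i=0$, we require $\kappa=0$ and omit the term in $R_i$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: the filter.} Starting from $S_i=0$, define for $i\le k<K$
\[
a_k=n_k+\lambda_kS_k,\qquad \theta_k=1-\frac{q_kn_k}{a_k}\in(0,1),\qquad S_{k+1}=(1-\theta_k)S_k+\lambda_ks\epsilon_{k+1}.
\]
For $i\le k\le K$ let $\omega_k=1/(\Pi_k(S_k+H_k))$. The definitions give $b(S+H)=qnS+a\tilde H=a(S'+H')$ and $ab-qn^2=\lambda b(S+H)$. Consequently
\begin{align}\label{eq:omega}
\omega'(1-\theta)=\omega(1-\vartheta),\qquad \omega\big(\vartheta+\theta(1-\vartheta)\big)=\frac{\lambda}{\Pi a}.
\end{align}

Let $\mu_i$ be the distribution on indices with mass $\kappa$ at $i$ and mass $1-\kappa$ at $\star$. Let $\mu_{k+1}=(1-\theta_k)\mu_k+\theta_k\delta_k$, where $\delta_k$ is the unit mass at $k$. Denote by $\bar x_k,\bar r_k,\bar p_k$ the means of $x_j,r_j,p_j$ for $j\sim\mu_k$, and put
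\[
h_k=x_k-\bar x_k,\quad \iota_k=r_k-\bar r_k,\quad \Delta_k=\ip{h_k-\iota_k}{\iota_k},\quad
\bar m_k=\mathbb E_{j\sim\mu_k}\ip{p_j-\bar p_k}{r_j-\bar r_k}.
\]
These quantities evolve according to
\begin{align}\label{eq:filter}
h'=(1-\theta)h-\lambda(\bar r+\iota),\qquad \bar r'=\bar r+\theta\iota,\qquad \bar m'=(1-\theta)(\bar m+\theta\Delta).
\end{align}
Averaging \eqref{eq:qc} and keeping only the term $j=\star$ gives
\begin{align}\label{eq:avg}
\Delta_k+\bar m_k=\mathbb E_{j\sim\mu_k}\ip{p_k-p_j}{r_k-r_j}\ge\mu_k(\star)\,m_k .
\end{align}

\emph{Step 2: the Lyapunov function.} Define
\begin{align*}
\Sigma_k(u,v)&=(n_k+2S_k)\|u\|^2-2S_k\ip uv+s\epsilon_k\|v\|^2,\\
U_k&=\Pi_k^{-1}\sup_{u,v}\big\{2\ip u{h_k}+2\ip v{\bar r_k}-\Sigma_k(u,v)\big\},\qquad V_k=U_k+2\omega_k\bar m_k .
\end{align*}
Given arbitrary vectors $u',v'$, set $u=(1-\theta)u'+\lambda\iota/a$ and $v=v'-\lambda u'$. With $\gamma=1-2\lambda s$ and $\zeta=n(2-\lambda)/\lambda\ge0$, we claim that
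\begin{align}\label{eq:sos}
\Sigma(u,v)-q\Sigma'(u',v')+2\ip{\iota}{\theta v'-\lambda u'}-\frac{2\lambda}a\|\iota\|^2=-\zeta\,\|u-\gamma u'-\lambda sv'\|^2 .
\end{align}
To verify this, substitute $\lambda\iota=au-qnu'$. The coefficients on the left are then
\begin{align*}
\|u\|^2&:\ n+2S-2a/\lambda=-\zeta,\\
2\ip u{v'}&:\ -S+a\theta/\lambda=\zeta\lambda s,\\
2\ip u{u'}&:\ \lambda S-a+2qn/\lambda=\zeta\gamma,\\
\|v'\|^2&:\ s\epsilon-sq\epsilon'=-\zeta\lambda^2s^2,\\
2\ip{u'}{v'}&:\ -\lambda s\epsilon+qS'-qn\theta/\lambda=-\zeta\gamma\lambda s,\\
\|u'\|^2&:\ \lambda^2s\epsilon-qn'-2qS'+2qn-2q^2n^2/(\lambda a)=-\zeta\gamma^2 .
\end{align*}
The evaluations use $a\theta=\lambda S+\tau sn$, $q=\gamma+\lambda^2s$, $qn'=qn-\tau s$ and $qS'=q^2nS/a+\lambda s(1-qn)$.

Combining \eqref{eq:filter} with \eqref{eq:sos}, we obtain
\[
2\ip{u'}{h'}+2\ip{v'}{\bar r'}-q\Sigma'(u',v')+\frac{2\lambda}a\Delta\le2\ip uh+2\ip v{\bar r}-\Sigma(u,v).
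\]
Taking the supremum over $u',v'$ gives $U_{k+1}\le U_k-2\lambda_k\Delta_k/(\Pi_ka_k)$. By \eqref{eq:omega} and \eqref{eq:filter}, this becomes
\begin{align}\label{eq:descent}
V_{k+1}\le V_k-2\omega_k\vartheta_k(\Delta_k+\bar m_k).
\end{align}

\emph{Step 3: the endpoints.} At $k=i$ we have $h_i=(1-\kappa)x_i$, $\bar r_i=\kappa r_i$, $\bar m_i=\kappa(1-\kappa)m_i$ and $\Pi_i\omega_i=\ell_i/n_i$. Hence
\[
\Pi_iV_i=\frac{(1-\kappa)^2}{n_i}X_i+\frac{\kappa^2}{s\epsilon_i}R_i+\frac{2\kappa(1-\kappa)\ell_i}{n_i}m_i .
\]
In particular $V_i$ is finite, and so is every later $V_k$. At $k=K$, the choice $u=\iota_K/S_K$, $v=r_K/s$ in the supremum gives
\[
V_K\ge\frac{R_K}{s\Pi_K}+2\omega_K(\Delta_K+\bar m_K).
\]
Finally, $\vartheta_k\ge0$ by Lemma~\ref{lem:weights}(c), and $\omega_k\vartheta_k\mu_k(\star)=\omega_i(1-\kappa)\pi_k$ by \eqref{eq:omega}. Summing \eqref{eq:descent} and applying \eqref{eq:avg} proves \eqref{eq:key}.
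\end{IEEEproof}

If $\epsilon_i\ge4s$, then Lemma~\ref{lem:weights}(b) verifies the hypothesis of Lemma~\ref{lem:key}, and $\kappa=\epsilon_i$ gives
\begin{align}\label{eq:simple}
\frac{\Pi_i}{s\Pi_K}R_K\le n_iX_i+\frac{\epsilon_i}sR_i+2\sqrt{\frac{\epsilon_i}s}\,m_i\le n_iX_i+\frac{\epsilon_i}sC_i .
\end{align}

\section{Optimizing the Bound and the Relaxation Schedule}

We now choose the parameters in the certificate, first for arbitrary $T$ and then for $T\ge40$.

\subsection{Case 1: Arbitrary Schedules and Horizons}

Let $T_k=\sum_{j=k}^{N-1}\tau_j$. In this subsection we assume $r_N\ne0$, since otherwise there is nothing to prove. Then $X_k$ and $C_k$ are positive for all $k\le N$. The next three lemmas cover the three kinds of step that can occur.

\begin{lemma}\label{lem:long}
If $i<N$ and $\lambda_i\ge1$, then $R_N\le C_i/(1+T_iC_i/X_i)$.
\end{lemma}
\begin{IEEEproof}
Take $K=N$ and let $s\downarrow0$. For small $s$ we have $\epsilon_i\ge4s$, so Lemma~\ref{lem:key} applies. Moreover $n_i/s\to T_i$ and $\Pi_k\to1$. By Lemma~\ref{lem:weights}(a), $\ell_i$ converges along a subsequence to some $\ell\ge2$. Write $\lambda=\lambda_i$.

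Lemma~\ref{lem:weights}(b) gives $\ell\le1+\sqrt{1+T_i}$. By \eqref{eq:back}, $\ell_i-\lambda=q_in_i/\tilde H_i\le n_i/(\lambda s\epsilon_{i+1})$, so $\ell-\lambda\le T_i/\lambda$. Therefore
\[
0\le\ell-\lambda\le\min\{T_i,\sqrt{1+T_i}\}\le\sqrt{2T_i}.
\]
Also $\pi_i=\vartheta_i=1-(1-\lambda/\ell_i)/q_i\to\lambda/\ell$.

Let $\sigma=C_i/X_i$ and $\kappa=1/(1+T_i\sigma)$. Multiply \eqref{eq:key} by $s$, discard the terms $\pi_km_k$ with $k>i$, and pass to the limit. This gives
\[
R_N\le\kappa^2\big[T_i\sigma^2X_i+R_i+2\sigma(\ell-\lambda-\lambda T_i\sigma)\,m_i\big].
\]
The coefficient of $m_i$ in the bracket is at most $(\ell-\lambda)^2/(2\lambda T_i)\le1$. Hence $R_N\le\kappa^2(T_i\sigma C_i+C_i)=\kappa C_i$.
\end{IEEEproof}

\begin{lemma}\label{lem:far}
If $i<N$ and $X_i\ge3C_i$, then $R_N\le C_i\max\{1/2,\ 1-T_iC_i/(2X_i)\}$.
\end{lemma}
\begin{IEEEproof}
Let $\sigma=C_i/X_i\le1/3$ and $s_1=1/(T_i+4/(3\sigma))$. Then $s_1\le\sigma$ and $s_1\le1/(T_i+4)$. Take $K=N$ and regard $n_i=n_i(s)$ as a function of $s$. Whenever $n_i(s)\le1-4s$, inequality \eqref{eq:simple} and $\Pi_N/\Pi_i\le\e^{-T_is}$ give
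\begin{align}\label{eq:far0}
R_N/C_i\le\e^{-T_is}\big[1-n_i(s)(1-s/\sigma)\big].
\end{align}
We claim that
\begin{align}\label{eq:far1}
R_N/C_i\le\e^{-T_is_1}\big[1-T_is_1(1-s_1/\sigma)\big].
\end{align}
If $n_i(s_1)\le1-4s_1$, this follows from $n_i(s_1)\ge T_is_1$. Otherwise $n_i(s)=1-4s$ for some $s\in(0,s_1)$. At this $s$, the right side of \eqref{eq:far0} equals $s\,\e^{-T_is}(1+4\sigma-4s)/\sigma$. The logarithmic derivative of this expression is $1/s-T_i-4/(1+4\sigma-4s)$, which is nonnegative on $(0,s_1]$. We may therefore evaluate it at $s_1$, and \eqref{eq:far1} follows from $1-4s_1\ge T_is_1$.

Put $t=T_is_1\in(0,1)$, so that $s_1/\sigma=\frac34(1-t)$. The right side of \eqref{eq:far1} equals
\[
\phi(t)=\e^{-t}(1-t)(1+3t/4).
\]
This function is decreasing on $[0,1]$, and it is convex there because $\phi''(t)=\e^{-t}t(11-3t)/4$. Since $\e^{3/7}>149/98$, we have $\phi(3/7)=\frac{37}{49}\e^{-3/7}<\frac12$. This settles the case $t\ge3/7$.

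For $t\le3/7$, note that $1-T_i\sigma/2=1-2t/(3(1-t))$. This is concave in $t$ and is at least $\phi(t)$ at $t=0$ and $t=3/7$. It is therefore at least $\phi(t)$ in between.
\end{IEEEproof}

\begin{lemma}\label{lem:short}
If $k<N$, $\lambda_k\le1$ and $X_k\le3C_k$, then $C_{k+1}/\|x_{k+1}\|\le C_k/\|x_k\|$.
\end{lemma}
\begin{IEEEproof}
Scale so that $\|r_k\|=1$. Put $c=C_k\ge1$, $\eta^2=X_k-c^2$ and $A_t=\|x_k-tr_k\|=\sqrt{\eta^2+(c-t)^2}$. From $c^2\le A_0^2\le3c$ we get $c\le3$. If $\eta=0$, then $C_k/\|x_k\|=1\ge\|r_{k+1}\|$ and we are done.

Otherwise let $\chi(t)=A_t(A_t+c-t)$, so that $(c-t)/A_t=1-\eta^2/\chi(t)$. By \eqref{eq:ball},
\[
\frac{C_{k+1}}{\|x_{k+1}\|}\le\Big(1-\frac\lambda2\Big)\frac{c-\lambda}{A_\lambda}+\frac\lambda2=1-\Big(1-\frac\lambda2\Big)\frac{\eta^2}{\chi(\lambda)} .
\]
It thus suffices to prove $\chi(\lambda)\le(1-\lambda/2)\chi(0)$. On $[0,1]$, $\chi$ is a product of two nonnegative, nonincreasing convex functions, and hence is convex. So we need only check $\lambda=1$. Using $A_1^2=A_0^2-2c+1$ and $A_0^2\le3c$,
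\[
2\chi(1)-\chi(0)\le2-c+2A_1(c-1)-A_0c .
\]
If $c\le2$, then $A_1\le A_0$ bounds this by $(2-c)(1-A_0)\le0$. If $c\ge2$, then $A_1\le\sqrt{c+1}\le2$ and $A_0\ge c$ bound it by $3c-2-c^2\le0$.
\end{IEEEproof}

These lemmas combine into the following universal bound.

\begin{theorem}\label{thm:half}
Let $N\ge1$ and $\lambda_0,\dots,\lambda_{N-1}\in[0,2]$. The iterates \eqref{eq:drs} satisfy
\[
2T\,\|r_N\|^2\le\|x_0-x_\star\|^2 .
\]
If $T\le2$, they also satisfy $(1+T/2)^2\|r_N\|^2\le\|x_0-x_\star\|^2$.
\end{theorem}
\begin{IEEEproof}
Scale so that $R_N=1$. Then $C_k\ge R_k\ge1$ for all $k\le N$. Define
\[
\Psi_k=\max_{\beta\ge\|x_k\|/C_k}2\beta(\|x_k\|-\beta)=
\begin{cases}X_k/2,&C_k\ge2,\\ 2X_k(C_k-1)/C_k^2,&C_k<2.\end{cases}
\]
We prove $T_k\le\Psi_k$ by backward induction. Since $\Psi_k\le X_k/2$, the case $k=0$ gives the first claim. At $k=N$ we have $T_N=0\le\Psi_N$. For $k<N$ there are four cases.

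\emph{(i) $C_k\ge2$.} By \eqref{eq:fejer}, $X_k\ge X_{k+1}+2\tau_k\ge2T_k$.

\emph{(ii) $C_k<2$ and $\lambda_k\ge1$.} Lemma~\ref{lem:long} gives $T_k\le X_k(C_k-1)/C_k\le\Psi_k$.

\emph{(iii) $C_k<2$ and $X_k\ge3C_k$.} Since $C_k/2<R_N$, Lemma~\ref{lem:far} gives $1\le C_k-T_kC_k^2/(2X_k)$. This is $T_k\le\Psi_k$.

\emph{(iv) $C_k<2$, $\lambda_k\le1$ and $X_k\le3C_k$.} Let $\beta=\|x_k\|/C_k$. By \eqref{eq:fejer} and Lemma~\ref{lem:short},
\[
\|x_{k+1}\|/2\le\beta\le\|x_{k+1}\|/C_{k+1}.
\]
It follows that $T_{k+1}\le\Psi_{k+1}\le2\beta(\|x_{k+1}\|-\beta)$. Inequality \eqref{eq:fejer} also gives
\begin{align}\label{eq:radial}
\tau_k\le\frac{2\|x_k\|}{C_k}\big(\|x_k\|-\|x_{k+1}\|\big).
\end{align}
Adding the two estimates yields $T_k\le2\beta(\|x_k\|-\beta)=\Psi_k$. This completes the induction.

Now let $T\le2$. We show that $\|x_k\|\ge1+T_k/2$, again by backward induction. It holds at $k=N$, and it is trivial if $\|x_k\|\ge2$. If $C_k\ge\|x_k\|$, it follows from \eqref{eq:radial} and the inductive hypothesis. In the remaining case $C_k<\|x_k\|<2$, and then
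\[
T_k\le\Psi_k\le\max_{\beta\ge1}2\beta(\|x_k\|-\beta)=2(\|x_k\|-1).
\]
\end{IEEEproof}

\begin{remark}
In both ranges the denominator given by Theorem~\ref{thm:half} exceeds $T+1$ whenever $T>0$. The theorem therefore strictly improves \eqref{eq:old} for every such schedule.
\end{remark}

\subsection{Case 2: Schedules with $T\ge40$}

If $s$ is chosen so that $n_0=1$, then Lemma~\ref{lem:key} with $i=0$ and $\kappa=0$ gives exactly the bound we want. However, its hypothesis can fail near the start of the schedule. We handle the initial segment with the next lemma.

\begin{lemma}\label{lem:prefix}
Let $1\le K\le N$ and $s\in(0,1/4]$, and suppose that $\nu=1-\sum_{k<K}w_k\ge4s$. Then
\[
\nu X_K+\frac{1-\nu}sR_K+2\nu\Big(1-2\sqrt{s/\nu}\Big)\sum_{k<K}\lambda_km_k\le\Pi_KX_0 .
\]
\end{lemma}
\begin{IEEEproof}
Put $D_i=X_i/\Pi_i-R_K/(s\Pi_K)$. For every $i<K$ we have $\epsilon_i\ge\epsilon_0=\nu\ge4s$, so \eqref{eq:simple} gives
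\[
X_i-R_i/s\le\Pi_iD_i/\epsilon_i+2m_i/\sqrt{s\epsilon_i}.
\]
Write \eqref{eq:fejer} as $X_{i+1}=q_iX_i+\tau_is(X_i-R_i/s)-2\lambda_im_i$, and insert this estimate. Using $\tau_i\le2\lambda_i$ and $\epsilon_i+w_i=\epsilon_{i+1}$, we get
\[
\frac{D_{i+1}}{\epsilon_{i+1}}\le\frac{D_i}{\epsilon_i}-2\Big(1-2\sqrt{s/\nu}\Big)\frac{\lambda_im_i}{\epsilon_{i+1}\Pi_{i+1}} .
\]
By \eqref{eq:eps}, $\epsilon_i\Pi_i$ is nondecreasing, so $\epsilon_{i+1}\Pi_{i+1}\le\Pi_K$. Sum over $i<K$ and multiply by $\nu\Pi_K$.
\end{IEEEproof}

\begin{theorem}\label{thm:exact}
Let $\lambda_0,\dots,\lambda_{N-1}\in[0,2]$ satisfy $T\ge40$. The iterates \eqref{eq:drs} satisfy
\begin{align}\label{eq:exact}
\|r_N\|^2\le W\,\|x_0-x_\star\|^2,\qquad W=\max_{0\le s\le1}\ s\prod_{k=0}^{N-1}(1-\tau_ks)<\frac1{\e T}.
\end{align}
\end{theorem}
\begin{IEEEproof}
The bound on $W$ follows from $1-t<\e^{-t}$ for $t>0$. Since $\sum_{k<N}w_k>Ts$, there is an $s<1/T\le1/40$ with $\sum_{k<N}w_k=1$. We fix this $s$, take $K=N$ in \eqref{eq:back}, and prove $R_N\le s\Pi_NX_0$.

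If $\ell_k\le1/(2s)$ for all $k\ge1$, the claim is \eqref{eq:key} with $i=0$ and $\kappa=0$. Otherwise, let $J\ge1$ be the last index with $\ell_J>1/(2s)$. By Lemma~\ref{lem:weights}(b), $\epsilon_J<4s<1/4$.

Let $M>J$ be the first index with $\epsilon_M\ge1/4$. Every $w_k$ is at most $1/39$, so $\epsilon_M<1/3$ and $M<N$. The function $(1-\epsilon)\sqrt\epsilon$ is increasing on $[1/4,1/3]$, so Lemma~\ref{lem:weights}(b) gives
\begin{align}\label{eq:HM}
H_M\ge(1-\epsilon_M)\sqrt{s\epsilon_M}\ge\tfrac38\sqrt s\ge\tfrac73s .
\end{align}

Choose $i$ to minimize $m_i$ over $J\le i<M$. Then $n_i>3/4$, and $1-2\sqrt{s/n_i}\ge1-2/\sqrt{30}>3/5$. Lemma~\ref{lem:prefix}, applied with terminal index $i$ and hence $\nu=n_i$, gives
\[
n_iX_i+\frac{\epsilon_i}sR_i\le\Pi_iX_0-\frac65\,n_im_i\Lambda,\qquad\text{where }\Lambda=\sum_{k=J}^{i-1}\lambda_k .
\]
Since $i\ge J$, Lemma~\ref{lem:key} applies from $i$ to $N$. Take $\kappa=\epsilon_i$ there and put $P=\sum_{k=i}^{M-1}\pi_k\ge0$. By the choice of $i$ and $n_i=\ell_iH_i$, the two inequalities combine to
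\begin{align}\label{eq:glue}
\Pi_i\Big(\frac{R_N}{s\Pi_N}-X_0\Big)\le2\ell_im_i\Big(\epsilon_i-P-\frac35H_i\Lambda\Big).
\end{align}

It remains to bound $P$ and $\Lambda$ from below. From $H_k\ge(1-\vartheta_k)H_{k+1}$ and \eqref{eq:HM},
\[
1-P=\prod_{k=i}^{M-1}(1-\vartheta_k)\le\frac{H_i}{H_M}\le\frac{3H_i}{7s}.
\]
By Lemma~\ref{lem:weights}(a), $\Lambda\ge\ell_J-\ell_i\ge1/(2s)-\ell_i$. Using also $P\ge\frac7{10}P$ and $n_i>3/4$, we find
\[
P+\frac35H_i\Lambda\ge\frac7{10}\Big(1-\frac{3H_i}{7s}\Big)+\frac35\Big(\frac{H_i}{2s}-n_i\Big)=\frac7{10}-\frac35n_i\ge1-n_i=\epsilon_i .
\]
So the right side of \eqref{eq:glue} is nonpositive.
\end{IEEEproof}

\begin{remark}
Lemma~\ref{lem:prefix} also gives a bound for intermediate $T$. Take $K=N$, choose $s$ so that $\nu=4s$, and use $X_N\ge R_N$. This gives $R_N\le s\,\e^{-Ts}(1-2s)^{-2}X_0$. Here $s\le1/(T+4)$, and the factor is increasing in $s$ on this range. Hence every schedule satisfies
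\[
\|r_N\|^2\le\frac{T+4}{(T+2)^2}\,\e^{-T/(T+4)}\,\|x_0-x_\star\|^2 .
\]
\end{remark}

\begin{remark}
The bounds hold along each trajectory, so $\lambda_k$ may depend on the iterates. They also hold for any nonexpansive map $\mathcal N$ on a real Hilbert space with a fixed point. For the Krasnosel'ski\u{\i}-Mann iteration $x_{k+1}=(1-t_k)x_k+t_k\mathcal Nx_k$ with $t_k\in[0,1]$, Theorem~\ref{thm:half} reads
\[
\|x_N-\mathcal Nx_N\|\le\frac{\mathrm{dist}(x_0,\mathrm{Fix}\,\mathcal N)}{\sqrt{2\sum_{k<N}t_k(1-t_k)}} .
\]
By Theorem~\ref{thm:lower} below, $1/\sqrt2$ is the optimal constant. It is the Hilbert space counterpart of the constant $1/\sqrt\pi$ in \cite{csv,bc}.
\end{remark}

\subsection{Tightness and Choice of the Schedule}

Two standard instances provide the lower bounds. The first is the pair of lines used in \cite{az}. The second is a version of the Huber example in \cite{dt}.

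\begin{theorem}\label{thm:lower}
Fix $\alpha>0$.
\begin{enumerate}
\item[(a)] For every schedule in $[0,2]$, some instance of \eqref{eq:prob} in $\R^2$ has $\|r_N\|^2=W\|x_0-x_\star\|^2$ with $x_0\neq x_\star$. Thus $W$ is the exact worst case whenever $T\ge40$.
\item[(b)] For each $T\in(0,2]$, the factor $(1+T/2)^2$ in Theorem~\ref{thm:half} cannot be increased. In particular, $2T$ cannot be replaced by $cT$ for any $c>2$.
\item[(c)] Theorem~\ref{thm:exact} is false if $40$ is replaced by $6$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Let $f$ and $g$ be the indicator functions of two lines through the origin at angle $\varphi\in(0,\pi/2]$, and put $s=\sin^2\varphi$. Then $\mathcal N$ is a rotation by $2\varphi$, whose only fixed point is $0$. We have $R_k=sX_k$ and $m_k=0$, so the identity in \eqref{eq:fejer} gives
\begin{align}\label{eq:lines}
R_N=s\prod_{k<N}(1-\tau_ks)\,X_0 .
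\end{align}
Choose $s$ to maximize this expression.

(b) In $\R$, let $f=0$ and $g(x)=|x|/\alpha$. The only fixed point is $0$, and $r_k=1$ whenever $x_k\ge1$. Starting from $x_0=1+\sum_{k<N}\lambda_k$ therefore gives
\[
R_N=\Big(1+\sum_{k<N}\lambda_k\Big)^{-2}X_0 .
\]
Take a constant $\lambda\le1$ with $N\lambda(2-\lambda)=T$ and let $N\to\infty$. Then $N\lambda\to T/2$, which proves the first claim. For the second, note that $(1+T/2)^2=2T$ at $T=2$.

(c) The same construction with $T=6$ gives $R_N/X_0\to1/16$, and $1/16>1/(6\e)>W$.
\end{IEEEproof}

\begin{remark}
For $T\ge40$, the worst case does not depend on the order of the steps. It is also unchanged if any $\lambda_k$ is replaced by $2-\lambda_k$. Its supremum over all schedules with a given $T\ge40$ is $1/(\e T)$, and this is approached by small constant steps.
\end{remark}

\begin{remark}
The choice $\lambda_k=1$ was shown in \cite{sfpp} to optimize the bound \eqref{eq:old}. It optimizes the true worst case as well. Indeed, \eqref{eq:lines} holds for all real parameters, even adaptive ones. With $s=1/(N+1)$ it gives $R_N\ge N^N(N+1)^{-N-1}X_0$, which is the worst case of $\lambda_k=1$ \cite{lieder,gy}.
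\end{remark}

\section{Numerical Comparison}

The table evaluates the bounds on $\|r_N\|^2/\|x_0-x_\star\|^2$ for $N=60$, using the most favorable value $\tau_N=1$ in \eqref{eq:old}. The last column is the value attained by an instance from Theorem~\ref{thm:lower}. In the first three rows it is the exact worst case.

\begin{center}
\begin{tabular}{lccccc}
\hline
Schedule & $T$ & Bound \eqref{eq:old} & Theorem~\ref{thm:half} & Theorem~\ref{thm:exact} & Attained\\
\hline
$1,1,1,\dots$ & $60$ & $0.01639$ & $0.00833$ & $0.00608$ & $0.00608$\\
$0.5,1.5,0.5,1.5,\dots$ & $45$ & $0.02174$ & $0.01111$ & $0.00811$ & $0.00811$\\
$1,0.2,1,0.2,\dots$ & $40.8$ & $0.02392$ & $0.01225$ & $0.00893$ & $0.00893$\\
$1/60,1/60,\dots$ & $1.983$ & $0.3352$ & $0.2521$ & -- & $0.2500$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}

The standard residual bound for DRS can be improved by a factor of two for all relaxation schedules, and this factor is optimal. For $T\ge40$ we obtained the exact worst case of each schedule, and the improvement over $1/T$ exceeds a factor of $\e$. Both results rest on one Lyapunov inequality, Lemma~\ref{lem:key}.

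Two questions remain. We have not determined the best bound in terms of $T$ for $2<T<40$. We have also not found the smallest threshold for which Theorem~\ref{thm:exact} holds; it lies between $6$ and $40$.

\end{document}
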